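# On the Complexity of Set-Based Hill Climbing With Three Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*— Indicator-based multiobjective optimizers can be viewed as hill climbers that keep $m$ solutions and exchange at most $k$ of them per step. This paper shows that, for the hypervolume indicator and three objectives, their convergence is intractable in the worst case, even if all solutions are listed explicitly and are Pareto optimal. For every fixed $k$, finding a locally optimal set is PLS-complete, and deciding whether an optimal set can be reached from a given set is PSPACE-complete. There are problems with at most $m^2$ solutions and only one local optimum on which every hill climber started at a certain set needs $2^{(m/k)^{\Omega(1)}}$ steps. For $k=1$, the hypervolume can stay a constant fraction below the optimum for $2^{m^{\Omega(1)}}$ steps. The bound on the convergence time extends to every continuous, additive, strictly Pareto-compliant indicator whose three-dimensional measure is not singular. All results follow from one theorem, which embeds the local search landscape of any weighted sum of Boolean conjunctions into a three-objective front.**

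***Index Terms*— Convergence, hypervolume indicator, local search, PLS-completeness, set preference relations.**

## I. Introduction

Many multiobjective optimizers keep $m$ solutions, replace a few of them, and retain the new set unless it is worse. Zitzler, Thiele, and Bader [1] turned this observation into a theory. They express the goal of the search by a set preference relation that refines Pareto dominance, and they optimize it with a general hill climber, SPAM. Their convergence theorem applies if the relation is $k$-greedy, that is, if an optimal set can be reached from every set by nonworsening exchanges of at most $k$ solutions.

The theorem allows unlimited time, and its authors note that it does not imply efficiency. This leaves three questions: 1) whether the hill climber is fast when there are no traps; 2) whether, when there are traps, any method can efficiently find a set at which the hill climber would stop; and 3) whether one can tell in advance if a run can succeed.

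Later work has mostly studied the limit of a run. Hypervolume traps exist for every $k<m$, and their quality has been bounded [3], [4]. They are absent on continuous linear biobjective fronts [5]. The theory of archiving establishes convergence in finite time for broad classes of indicators [6]. As to complexity, a hypervolume-optimal subset can be computed in polynomial time for two objectives [9]. The problem is NP-hard for three objectives [7], as is its counterpart for the integral $R_2$ indicator [8]. Hardness of the global optimum, however, is compatible with fast convergence to a local one.

The complexity of finding local optima is captured by the class PLS [10]. Complete problems include maximum cut with single flips [11], and clustering with single swaps in general metrics or unbounded dimension [14]. Exponentially long paths are also known for freely designed fitness functions [15]. In our setting the fitness is fixed to be the volume of a union of boxes in three dimensions, and only neighbors on a two-dimensional front interact. To our knowledge, none of the three questions has been settled there.

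This paper answers them in the negative, the last two under the usual complexity assumptions. It:

1. proves an unconditional exponential lower bound on 1-greedy problems, for all hill climbers and all $k\le m^{1-\varepsilon}$;
2. proves PLS-completeness of local optimality and PSPACE-completeness of reachability; and
3. extends the lower bound from the hypervolume to a broad class of set preference relations, including the combined refinements designed in [1].

The main new ingredient is a front on which one solution carries two independent variables. This lets chains of solutions cross each other, and lets a weak control circuit move gains and losses along a chain almost without loss. Several other ingredients are borrowed. Circuits with geometrically decreasing weights are standard in PLS reductions [11], [12], and the connection between local search and PSPACE goes back to [13]. A triangular arrangement of boxes is used in [7]. The description of hypervolume derivatives by face areas is found in [17], and the replacement of a conjunction by a quadratic term in [18].

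Section II states the results. Section III proves the simulation theorem, with the volume computation deferred to the Appendix. Section IV derives the results from it.

## II. Convergence Time of Set-Based Search

### A. Basic Terms

We maximize all objectives, which only reverses the signs used in [1]. A problem is a finite set $\mathcal X\subset\mathbb R^3_{>0}$. It is an *antichain* if none of its points dominates another. By $\Psi_m$ we denote its subsets with at most $m$ elements. Let
$$D(P)=\bigcup_{a\in P}[0,a],\qquad H(P)=\operatorname{vol}D(P).$$
The set $P$ is weakly preferable to $P'$, written $P\preccurlyeq_H P'$, if $H(P)\ge H(P')$.

*Definition 2.1:* A *$k$-step* leads from $P\in\Psi_m$ to any $P'\in\Psi_m$ with $|P'\setminus P|\le k$. A *$k$-hill climber* is any process that makes only $k$-steps to weakly preferable sets. A set is *$k$-locally optimal* if no $k$-step leads to a strictly preferable set.

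SPAM is a $k$-hill climber, whatever its variation operators. On an antichain, SMS-EMOA [2] with a fixed reference point is a 1-hill climber. If a problem has only one 1-locally optimal set, then this set is optimal and the relation is 1-greedy.

### B. Results for the Hypervolume

*Theorem 2.2:* For every fixed $k\ge1$, computing a $k$-locally optimal set for $\preccurlyeq_H$, given $\mathcal X\subset\mathbb Q^3_{>0}$ and $m$, is PLS-complete.

Thus, unless every problem in PLS is solvable in polynomial time, no algorithm finds such a set in polynomial time. This includes the algorithms on populations of sets proposed at the end of [1]. By [9], three is the smallest number of objectives for which this can happen.

*Theorem 2.3:* There are constants $c,C>0$ with the following property. For all $k\ge1$ and $m\ge Ck$, there are an antichain $\mathcal X$ of at most $m^2$ points, whose coordinates have $\operatorname{poly}(m)$ bits, and a set $P_0\in\Psi_m$ such that:

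1. there is exactly one 1-locally optimal set $P^*$; and
2. every sequence of $k$-steps from $P_0$ to $P^*$ through sets weakly preferable to $P_0$ has at least $2^{(m/k)^c}$ steps.

Part 2 permits worsening steps. It also bounds the number of generations for a population of sets of any size, provided that the population starts from $P_0$, uses only $k$-steps, and discards sets worse than $P_0$.

The delay need not concern only the last digits of the indicator.

*Theorem 2.4:* There is a constant $c>0$ such that, for all large $m$, some antichain of at most $m^2$ points has exactly one 1-locally optimal set $P^*$ and a set $P_0$ with the following property. Every 1-hill climber started at $P_0$ has hypervolume at most $(1-c)H(P^*)$ during its first $2^{m^c}$ steps.

*Theorem 2.5:* For every fixed $k\ge1$, it is PSPACE-complete to decide whether some $k$-hill climber for $\preccurlyeq_H$ reaches an optimal set from a given set. For $k=1$ and some constant $c>0$, it is PSPACE-hard to distinguish this case from the case that none exceeds the fraction $1-c$ of the optimal hypervolume.

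These results carry over to any fixed larger number of objectives by adding constant coordinates. Random initial sets are treated in Corollary 4.2.

### C. Other Set Preference Relations

On a box of objective vectors, consider indicators
$$U(P)=\sum_{\emptyset\ne I\subseteq\{1,2,3\}}\nu_I(D_I(P)),\tag{1}$$
where $D_I(P)$ is the projection of $D(P)$ to the objectives in $I$ and the $\nu_I$ are finite measures. Wittmann and Boehmer [16] show that every continuous, additive, Pareto-compliant indicator has this form.

We call $U$ *regular* if it is continuous, strictly Pareto compliant in the interior of the box, and $\nu_{\{1,2,3\}}$ is not singular with respect to volume. Examples are the weighted hypervolume with a positive integrable weight and the integral $R_2$ indicator.

A preorder is *of Tchebycheff type* if it depends only, and monotonically, on finitely many numbers
$$\max_{a\in P}\,\min_{i\in I}\lambda_i(a_i-r_i),\qquad\lambda_i>0.\tag{2}$$
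This covers the unary epsilon indicator, the $R_2$ indicator with an ideal reference point, and the P indicator of [1].

*Theorem 2.6:* Theorem 2.3, without the bound on the number of bits, holds for every regular indicator $U$. It also holds for every lexicographic sequence in which $\preccurlyeq_U$ is preceded by preorders of Tchebycheff type and followed by arbitrary preorders. For such a sequence, uniqueness in part 1 is asserted among the sets weakly preferable to $P_0$.

All these problems are antichains, so nondominated sorting has no effect on them.

## III. Design of Landscapes Using Three Objectives

### A. The Simulation Theorem

A *term* is a conjunction of literals of distinct Boolean variables. A *term function* $E$ is an integer linear combination of terms, and $|E|$ is its description length. A local maximum is an assignment that no change of one variable improves strictly. If $\mathcal X$ is partitioned into $m$ groups, a *transversal* contains exactly one point of each group. Below, $\operatorname{poly}$ denotes a suitable fixed polynomial.

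*Theorem 3.1:* Let $E$ be a term function on $\{0,1\}^r$, and let $m\ge k\operatorname{poly}(|E|)$. In time polynomial in $m$ one can compute a number $\mu>0$ and an antichain $\mathcal X$ of at most $m\operatorname{poly}(|E|)$ rational points with coordinates $O(m)$, partitioned into $m$ groups. Among the groups, $r$ have two points each and assign a bit string $\pi(P)$ to every transversal $P$. For each $x$ one can compute a transversal $P_x$ with $\pi(P_x)=x$. The following holds for $P,P'\in\Psi_m$.

1. If no 1-step increases $H(P)$ by more than $\mu$, then $P$ is a transversal, $\pi(P)$ is a local maximum of $E$, and $P$ is determined by $\pi(P)$.
2. If $H(P)\ge H(P_x)-\mu$, then $P$ is a transversal and $E(\pi(P))\ge E(x)$.
3. If $P$ and $P'$ satisfy the hypothesis of part 2 and $|P'\setminus P|\le k$, then $\pi(P)$ and $\pi(P')$ differ in at most one bit.

Because of the margin $\mu$, the theorem applies equally to hill climbing on any function that differs from $H$ by at most $\mu/2$.

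### B. Gates and Quadratic Functions

A *gate* is a new variable $y_j\in\{0,\dots,n_j\}$ together with an integer affine function $L_j$ of the old variables and of $y_1,\dots,y_{j-1}$. It is *correct* if it takes the admissible value nearest to $L_j$. The choice $L_j=y$ copies $y$, and a binary gate with $L_j=1-y-y'$ computes NOR. Hence gates can express any Boolean circuit.

*Lemma 3.2:* For gates $y_1,\dots,y_t$ one can compute $\varepsilon_1,\dots,\varepsilon_t,\omega>0$ such that
$$\Gamma=\sum_j\varepsilon_j(2y_jL_j-y_j^2)$$
satisfies $|\Gamma|\le1/8$ and has the following property. If a function depends on the gates only through the summand $\Gamma$ and further summands of total absolute value less than $\omega/2$, then all gates are correct in each of its local maxima.

*Proof:* Let $B\ge1$ bound all $|2y_jL_j-y_j^2|$, and put $\varepsilon_j=(16B)^{-j}$ and $\omega=\varepsilon_t/2$. Then $|\Gamma|\le1/15$. Correcting $y_j$ raises the $j$th summand by at least $\varepsilon_j$, leaves the earlier ones unchanged, and changes the later ones by at most $2\varepsilon_j/15$ in total. The further summands change by less than $\omega$. ■

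*Lemma 3.3:* From $E$ one can compute in polynomial time an integer quadratic polynomial $Q$ in binary variables $\xi=(x,\dots)$, and an extension $\xi_x$ of each $x$, such that:

1. every local maximum of $Q$ is determined by its part $x$, which is a local maximum of $E$; and
2. $Q(\xi)\ge Q(\xi_{x'})$ implies $E(x)\ge E(x')$.

*Proof:* For literals $l_i$ we have $-l_1\cdots l_d=-1+\sum_il_1\cdots l_{i-1}(1-l_i)$. Up to a constant we may therefore write $E=\sum_Tw_TT$ with positive integers $w_T$.

Let $x^+$ arise from $x$ by flipping the first improving bit, with $x^+=x$ if there is none. Introduce binary gates computing $g_T=T(x)\vee T(x^+)$ and a binary variable $a_T$ for each term. Let $d_T(x)$ be the number of false literals in $T$, and put
$$Q=\sum_Tw_Ta_T(1-d_T(x))+\Gamma+\varepsilon\sum_Ta_T(2g_T-1).$$
Choose $\varepsilon>0$ so that $\varepsilon$ times the number of terms is less than $\min(1/8,\omega/2)$. Then $Q\le E(x)+1/4$. If $a_T=T(x)$ for all $T$ and all gates are zero, which defines $\xi_x$, then $Q\ge E(x)-1/4$. This proves part 2.

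In a local maximum the gates are correct. If $g_T=1$, then $d_T(x)\le1$, so the coefficient of $a_T$ is positive. If $g_T=0$, it is negative. Thus $a_T=g_T$, and all variables are determined by $x$. With these $a_T$, the first sum equals $E$ both at $x$ and at $x^+$. If $x^+\ne x$, flipping that bit would gain at least $1/2$, so $x^+=x$. Finally, multiply $Q$ by a common denominator. ■

### C. A Lattice on the Front

Let
$$\Lambda=\{p\in\mathbb Z^3:p_1+p_2+p_3=0,\ p_1\equiv p_2\equiv p_3\pmod 3\}$$
and $d_1=(-2,1,1)$, $d_2=(1,-2,1)$, $d_3=(1,1,-2)$. We call $p_3$ the *height* of $p$. The points of height $-1$ are $(a,1-a,-1)$ with $a\equiv2\pmod3$, ordered from left to right by $a$. A *terminal* is the componentwise maximum $(a'',1-a',-1)$ of a run $a=a',a'+3,\dots,a''$ of these points. Its *separator* is $(a''+1,-a''-1,0)\in\Lambda$.

*Definition 3.4:* A *layout* is a finite set of *sites*. These are terminals with disjoint runs and points of $\Lambda$ of nonnegative height, including all separators.

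Each site has finitely many states. A state has a rational value $h$ and rational *ports*: a vector $v$ with $v_1+v_2+v_3=0$ for a lattice site, and a single number $v_3$ for a terminal. Different states of a site have different ports.

A lattice site with one state is *frozen* and has $v=0$. Every other lattice site $p$ must have positive height and all six neighbors $p\pm d_i$ in the layout. If $p$ has height 1, then $p+d_3$ must lie in a run, and it stands for the terminal of that run.

The *lattice function* assigns to a choice of states the number
$$G=\sum_ph(p)+\sum_p\sum_{i=1}^3v_i(p)\,v_i(p+d_i),\tag{3}$$
where the second sum runs over the nonfrozen lattice sites.

*Lemma 3.5:* Given a lattice function with $m$ sites and $\varepsilon>0$, one can compute in polynomial time numbers $H_0$ and $0<\eta<1$ and an antichain $\mathcal X$ with one group per site and one point per state. Up to a common translation, each point lies close to its site. Moreover:

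1. $|H(P)-H_0-\eta^2G(P)|\le\varepsilon\eta^2$ for every transversal $P$.
2. Every point dominates a volume of at least $1/2$ that no point of another group dominates. For $a,a'$ in the same group, $\operatorname{vol}([0,a]\setminus[0,a'])\le1/(10m)$.
3. Let $w$ exceed the first coordinate of the leftmost terminal by $1/2$. Let $S(P)$ be the area of the part of $D_{\{1,2\}}(P)$ with first coordinate at most $w$. On transversals, $S$ depends only on the state of that terminal, and it decreases strictly as the port increases.

The proof is given in the Appendix.

By part 2, a set in $\Psi_m$ that misses a group has hypervolume at least $2/5$ below that of every transversal. It also gains at least $2/5$ in one 1-step: add a point of the missing group and, if necessary, remove one of two points that share a group.

### D. Wires

*Lemma 3.6:* Let $Q$ be an integer quadratic polynomial in binary variables $\xi$, and let $m\ge k\operatorname{poly}(|Q|)$. In time polynomial in $m$ one can compute a lattice function $G$ with $m$ sites, each with coordinates $O(m)$ and at most $\operatorname{poly}(|Q|)$ states. The $\xi_i$ are the states of the leftmost terminals, in any desired order. Each $\xi$ has a computable extension $Z_\xi$ to all sites, and the following holds.

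1. Every local maximum of $G$ is determined by its part $\xi$, which is a local maximum of $Q$.
2. If $Z$ extends $\xi$ and $G(Z)\ge G(Z_{\xi'})-1/4$, then $Q(\xi)\ge Q(\xi')$.
3. Two choices of states that satisfy the hypothesis of part 2 and differ at no more than $k$ sites differ in at most one $\xi_i$.

*Proof:* We construct $G$ in five steps and then analyze it.

*1) Lines:* The integers
$$\ell_1=\frac{p_2-p_3}3,\qquad\ell_2=\frac{p_3-p_1}3,\qquad\ell_3=\frac{p_1-p_2}3$$
sum to zero. Adding $d_i$ to $p$ preserves $\ell_i$ and changes the other two by one. The lines in direction $d_i$ with odd $\ell_i$ are called *rows* ($i=1$), *diagonals* ($i=2$), and *columns* ($i=3$).

Every lattice point lies on two of these lines or on none, and we freeze the points of the second kind. For a point of the first kind, both neighbors in the remaining direction are then frozen. Hence its ports along its two lines can be prescribed independently, and the third port does not enter (3).

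Crossings of rows and columns are *nodes*, and all other crossings are *links*. Nodes and links alternate along each row and column. The columns are the lines through the points of height $-1$. Sufficiently high rows cross any given range of columns at heights of at least 3, and form a rectangular grid with them. Diagonals ascend to the right.

A *position* is a lattice site together with one of its lines. We place at most one integer variable on each position and one on each terminal. The state of a site consists of its variables. A *segment* is a maximal run of occupied positions on a line, including the terminal if the run reaches one.

Suppose that a nonzero coefficient $\kappa$ is prescribed for each product of consecutive variables in a segment. Give a variable $z$ the port $\sigma z$, where the *scale* $\sigma$ is 1 at one end (at the terminal, if there is one) and consecutive scales have product $\kappa$. This shows that any sum of such products and of arbitrary functions of single sites has the form (3).

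*2) Routing:* A *wire* joins two terminals. It receives a private column above each of them and a private band of $2n$ rows of the grid, where $n=\lceil\sqrt k\rceil$. All wires share $n$ further columns to the left of the terminals.

A wire climbs its first column to the lowest row of its band and runs left. It sweeps the band row by row across the shared columns, leaves along the top row, and descends its second column. Every position on its way holds a binary variable, called a *cell*. At a turn, two consecutive cells lie in the same node. No position is used twice, different segments on a line are separated by an unoccupied position, and each wire visits more than $k$ sites.

*3) Control:* Let $\gamma=0$ if $\xi$ is a local maximum of $Q$. Otherwise let $i$ be the first index whose flip improves $Q$, and let $\gamma=2i-1+u$ encode the pair $(i,u)$ with $u=1-\xi_i$. A Boolean circuit computes the bits $o_l=[\gamma=l]$, and a final gate with affine function $\sum_ll\,o_l$ computes $\gamma$.

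Make each of these gates a terminal, with $\gamma$ rightmost. Supply every gate input through a wire whose cells are copying gates. Further copying gates carry $\gamma$ up a new rightmost column, and from there down the diagonals, just far enough to reach every link of the wires introduced next. Let $\Gamma$ and $\omega$ be given by Lemma 3.2 for all these gates.

*4) Main wires:* After doubling $Q$, we can write
$$Q=(\text{affine part})-\sum_eJ_e\,[\xi_{i(e)}\ne l_e],\tag{4}$$
where $J_e$ is a positive integer and $l_e$ is a literal of a variable other than $\xi_{i(e)}$. For every pair $i<j$ we include two further summands, $J[\xi_i\ne\xi_j]$ and $J[\xi_i\ne1-\xi_j]$, with an integer $J>\max Q-\min Q$. Their sum is constant and is offset in the affine part. We call them *guards*.

Each $e$ receives a *main wire* with cells $b_1,\dots,b_L$. Put $b_0=\xi_{i(e)}$ and $b_{L+1}=l_e$, and replace the summand in (4) by
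$$-\sum_{t=0}^L\bigl(J_e+(L-t)\theta\bigr)[b_t\ne b_{t+1}].\tag{5}$$
Here $\theta=\varphi/4$ for a small $\varphi>0$ chosen below. A pair with $b_t\ne b_{t+1}$ is a *wall*.

In (5), products of consecutive cells have positive coefficients, so the cells of a segment have scales of one sign. The absolute values of consecutive coefficients differ by a factor of at most $1+\theta$. For $\theta L\le1$, the absolute values of the scales therefore lie in $[1/2,8J_e]$.

*5) Steering:* Let $g_e(\gamma)$ be $+1$ if $\gamma$ encodes $(i(e),1)$, $-1$ if it encodes $(i(e),0)$, and 0 otherwise. Consider a link of wire $e$, with cell $b$ and local copy $\gamma'$ of $\gamma$. Add $\varphi g_e(\gamma')b$ to the value of the site. Also add $\pm\varphi g_e(\gamma')$ to the port of $b$, using the sign of its scale. The ports still determine the state.

The changed port creates products with the two neighbors on that line, each of which is a node cell of the same wire or a terminal. Every node cell has an adjacent link in its segment. Hence, when all copies equal $\gamma$, these *steering terms* give each cell of wire $e$ a linear coefficient equal to $g_e(\gamma)$ times a number of at least $\varphi/2$.

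Let $G$ be the sum of the affine part, the terms (5), $\Gamma$, and the steering terms. Choose $\varphi$ so small that the steering terms and the multiples of $\theta$ have total absolute value less than $\min(1/8,\omega/2)$.

There are $W\le\operatorname{poly}(|Q|)$ wires, and all occupied sites have coordinates $O(Wn)$. They fit, with all required neighbors, into a triangle of $O(W^2k)$ lattice points. We add further frozen points until there are $m$ sites. All numbers have polynomially many bits.

*6) Analysis:* A main wire with unequal ends has an odd number of walls, and one with equal ends has an even number. Hence $G\le Q(\xi)+1/4$, and $G\le Q(\xi)-2J+1/4$ if a guard has two or more walls. In $Z_\xi$, let every main wire copy $b_0$ and let all gates be zero. Then $G(Z_\xi)\ge Q(\xi)-1/4$. This proves part 2, and shows that under its hypothesis every guard has at most one wall.

For part 3, suppose that both $\xi_i$ and $\xi_j$ change. One of their guards has equal ends before and after the change, and thus no wall at either time. All its cells must change, and they occupy more than $k$ sites.

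For part 1, consider a local maximum. All gates are correct by Lemma 3.2. If $g_e(\gamma)=0$, then wire $e$ copies $b_0$, because flipping the first deviating cell would gain at least $\theta$.

Suppose that $\gamma$ encodes $(i,u)$. Ignoring the small terms, compare the effects of flipping $\xi_i$ on (4) and on (5).

- A wire that ends at $\xi_i$ copies its start, so the effects agree.
- A wire that starts at $\xi_i$ and has $b_{L+1}=u$ has all cells equal to $u$, because flipping the last deviating cell would gain at least $\varphi/2-\theta>0$. Both effects are $+J_e$.
- A wire that starts at $\xi_i$ and has $b_{L+1}\ne u$ contributes $-J_e$ in (4) and at least $-J_e$ in (5).

The flip raises $Q$ by at least 1, and hence $G$ by at least $1/2$, a contradiction. So $\gamma=0$, which means that $\xi$ is a local maximum of $Q$. All main wires copy their starts, and all variables are determined by $\xi$. ■

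*Proof of Theorem 3.1:* Apply Lemmas 3.3 and 3.6. Let $\Delta$ be a common denominator of the values of $G$, apply Lemma 3.5 with $\varepsilon=1/(12\Delta)$, and put $\mu=\varepsilon\eta^2$.

Sets that miss a group satisfy neither hypothesis of the theorem, by the remark after Lemma 3.5. A change at one site that improves $G$ increases $H$ by at least $(1/\Delta-2\varepsilon)\eta^2>\mu$. Furthermore, $H(P)\ge H(P_x)-\mu$ implies $G(P)\ge G(P_x)-1/4$. The three claims now follow from the corresponding parts of Lemmas 3.6 and 3.3. ■

## IV. Consequences for Set-Based Search

### A. A Landscape That Computes

A *program* is a map $F:\{0,1\}^N\to\{0,1\}^N$ whose output bits are given by decision trees. The first $R$ bits of a string $y$ form a binary counter $\operatorname{cnt}(y)$, which $F$ increments modulo $2^R$. Such an increment needs only trees of size $O(R)$. Call $y$ *final* if $\operatorname{cnt}(y)=2^R-1$. The *outcome* of $y$ is the first final string among $y,F(y),F(F(y)),\dots$

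A *configuration* consists of four registers $y,y',z,z'\in\{0,1\}^N$, a phase in $\{0,1,2,3\}$ written in Gray code, and a flag $\beta$. With $d$ the Hamming distance, put
$$D_0=d(z,F(y))+d(z',F(y)),\qquad D_2=d(y,z)+d(y',z).$$
Table I defines four quantities for each configuration.

**TABLE I**
QUANTITIES ASSOCIATED WITH A CONFIGURATION

| Phase | Content | Level | Soft penalty | Hard penalty |
|---|---|---|---|---|
| 0 | $y$ | $4\operatorname{cnt}(y)$ | $D_0$ | $d(y,y')$ |
| 1 | $y$ | $4\operatorname{cnt}(y)+1$ | 0 | $d(y,y')+D_0+[y\text{ final}]$ |
| 2 | $z$ | $4\operatorname{cnt}(z)-2$ | $D_2$ | $d(z,z')$ |
| 3 | $z$ | $4\operatorname{cnt}(z)-1$ | 0 | $d(z,z')+D_2$ |

A configuration *rests at* $y$ if its phase is 0, $y'=y$, and $z=z'=F(y)$. Fix a final string $y^*$, and let $T^*$ be the term stating that the configuration rests at $y^*$. With $K_1=2N+1$ and $K_2=2^{R+3}K_1$, define
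$$E=K_1\cdot\text{level}-\text{soft}-K_2\cdot\text{hard}+\beta\bigl(1-K_2(1-T^*)\bigr).$$
This is a term function of polynomial size. A configuration is *valid* if its hard penalty is zero and $\beta\le T^*$.

*Lemma 4.1:*

1. Every configuration with $E\ge0$ is valid.
2. Two valid configurations that differ in one bit have levels differing by at most one, and their contents have the same outcome.
3. Every local maximum of $E$ rests at a final string and has $\beta=T^*$. The one resting at $y^*$ is the unique global maximum.

*Proof:* Part 1 follows from the size of $K_2$.

For part 2, the content cannot be flipped, because it must agree with its copy. A change of phase goes to an adjacent phase modulo 4. Between phases 1 and 2, validity gives $z=F(y)$ with $y$ not final. Between phases 3 and 0, it gives $y=z$. The other changes leave the content as it is.

For part 3, a flag with $\beta\ne T^*$ can be flipped with a gain. If $\beta=T^*=1$, the configuration is as claimed, so assume $\beta=0$. The first applicable move of the following list improves $E$.

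- If the content differs from its copy, correct a bit of the copy.
- If a hard penalty remains, go back one phase.
- If there is a soft penalty, correct a bit of $z$ or $z'$ in phase 0, or of $y$ or $y'$ in phase 2.
- Unless the configuration rests at a final string, advance the phase. This keeps it valid and gains at least $K_1-2N>0$.

Among the remaining configurations, only the one resting at $y^*$ earns the reward for $\beta$. ■

### B. Running Time and Completeness

*Proof of Theorem 2.2:* The function $H$ is monotone and computable in polynomial time. It therefore suffices to examine polynomially many $k$-steps, and the problem is in PLS. Finding a locally maximal weighted cut under single flips is PLS-complete [11], and the weight of a cut is a term function. Every $k$-locally optimal set is 1-locally optimal, so part 1 of Theorem 3.1 completes the reduction. ■

*Proof of Theorem 2.3:* Let $F$ be the counter alone, so that $N=R$. Then $E$ has only one local maximum. Take $R=\lceil(m/k)^c\rceil$, with $c$ small and $C$ large enough that Theorem 3.1 applies and gives $|\mathcal X|\le m^2$. Its part 1 shows that there is only one 1-locally optimal set.

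Let $x_0$ rest at the zero string with $\beta=0$, so that $E(x_0)=0$, and put $P_0=P_{x_0}$. By parts 2 and 3 of Theorem 3.1, a sequence as in the claim projects to valid configurations and changes at most one bit per step. The level must rise from 0 to $4(2^R-1)$, and it rises by at most one per step. ■

*Proof of the first claim of Theorem 2.5:* A path can be guessed, and optimality tested, in polynomial space. Membership in PSPACE follows from Savitch's theorem.

For hardness, take a deterministic machine that uses polynomial space, has a unique accepting configuration, and idles after halting. Let $F$ increment the counter and perform one step of the machine. With the usual cellwise encoding, each new bit of the machine depends on a bounded number of old bits. Choose $R$ so that $2^R-1$ exceeds the running time. Let $y^*$ be the final accepting string, and let $x_0$ rest at the initial string, with counter and flag zero.

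All sets reachable from $P_{x_0}$ have the same outcome. By Theorem 3.1, the optimal set is the unique 1-locally optimal set with outcome $y^*$. If the machine rejects, this set is unreachable. If it accepts, every maximal sequence of improving 1-steps ends there. ■

The initial set need not be chosen by an adversary if different solutions may share an objective vector.

*Corollary 4.2:* In Theorems 2.3 and 2.4, replace each member of $P_0$ by polynomially many copies. Run SPAM with $\preccurlyeq_H$, a uniformly random initial set of size $m$, uniformly random new solutions, and truncation by least hypervolume contribution. Then the respective lower bound holds with probability at least $1-1/m$.

*Proof:* Consider the first $\lceil m\ln(2m^2)\rceil$ iterations. With polynomially many copies, all solutions drawn up to then are copies with probability at least $1-1/(2m)$. Given this, each of the $m$ vectors is drawn with probability at least $1-1/(2m^2)$. During this period, truncation removes only duplicates and its result is accepted. Hence, with probability at least $1-1/m$, the run arrives at the image $P_0$, having visited only subsets of it. ■

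### C. A Constant Loss in Quality

*Proof of Theorem 2.4 and of the second claim of Theorem 2.5:* Start from the problems above with $k=1$ and $m_0$ groups, and make $\beta$ the leftmost terminal. By Lemma 3.5, on transversals the area $S$ equals some $S_0$ if $\beta=0$ and some $S_1<S_0$ if $\beta=1$. Let $\bar S$ be their mean.

We append a chain of $M+1$ groups that is set off by the flag. Group $j$ consists of the points
$$\Bigl(w,\ \frac{4^j(1-\alpha_js_j)}{w\zeta},\ 4^{-j}\zeta(1+\alpha s_j)\Bigr),\qquad s_j\in\{0,1\},$$
except that $s_{M+1}=0$ is fixed. Here $\zeta>0$ is small, $\alpha=1/100$, $\alpha_j=6/607$ for $j\ge2$, and
$$\alpha_1=\frac{\alpha(1-\zeta\bar S/4)}{3/4+\alpha}\in(\alpha_2,\,0.014).$$

For small $\zeta$, the chain lies beyond all old points in the second objective and below them in the third. Part 2 of Lemma 3.5 then holds for all groups with the constants $1/3$ and $1/10$. Thus 1-locally optimal sets are transversals, and a 1-hill climber never leaves the transversals.

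A transversal with old part $P$ has hypervolume
$$H(P)-\frac\zeta4(1+\alpha s_1)S(P)+\sum_{j\ge1}(1-\alpha_js_j)(1+\alpha s_j)-\frac14\sum_{j\ge2}(1-\alpha_{j-1}s_{j-1})(1+\alpha s_j).$$
Choose $\zeta$, with polynomially many bits, so that the second term is always at most $\mu/2$ in absolute value. Theorem 3.1 then applies to $P$ for every fixed state of the chain.

Put $J=\alpha\alpha_2/4$ and $J_1=\alpha\alpha_1/4>J$. Changing $s_j$ from 0 to 1 gains
$$\begin{cases}J_1s_2+\alpha\zeta(\bar S-S(P))/4,&j=1,\\ J_1s_1+Js_3-J/2,&j=2,\\ J(s_{j-1}+s_{j+1})-J/2,&3\le j\le M.\end{cases}$$
For small $\zeta$, a one therefore spreads to both of its neighbors. The all-zero chain can be changed without loss only if $\beta=1$, and then changing $s_1$ is a strict gain. In a 1-locally optimal set the chain is thus all ones, or it is all zeros and $\beta=0$.

Take $M$ large and at least the hypervolume of the old problem, which is polynomial in $m_0$. The total hypervolume is at most $5M$. Every transversal with the all-zero chain falls short of the optimum by at least $MJ/4$, which is a constant fraction.

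For the counter program, the only 1-locally optimal set is the old optimum with the all-one chain. A run from $P_0$ with the all-zero chain cannot change the chain before $\beta=1$, which takes at least $2^R$ steps. Taking $R=\lceil m^c\rceil$ for a small $c$ and $M=m-m_0-1$ proves Theorem 2.4.

For the machine program, rejection keeps $\beta=0$ forever. In case of acceptance, a hill climber can reach the old optimum and then change $s_1,\dots,s_M$ in order, which gives the optimal set. ■

### D. Other Indicators and Their Combinations

*Proof of Theorem 2.6:* Write $\nu=\nu_{\{1,2,3\}}$. By the Lebesgue differentiation theorem for measures, there is a set of positive volume of interior points $q$ with the following property. For some $\rho>0$, the total variation of $\nu-\rho\operatorname{vol}$ on the cube $q+[0,\tau]^3$ is $o(\tau^3)$. Choose such a $q$ at which each of the finitely many minima in (2) is attained by only one index.

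Fix a small $t>0$ and the three *anchors*
$$q+t(0,1,1),\qquad q+t(1,0,1),\qquad q+t(1,1,0).$$
Take the problem of Theorem 2.3 for set size $m-3$, scale it into $(0,1]^3$, and map it into the cube by $a\mapsto q+\tau a$, where $\tau<t$. Together with the anchors it forms an antichain.

The anchors dominate everything that the other points dominate outside the cube, and they also cover all proper projections. Hence, on sets consisting of the anchors and the image of $P$,
$$U=\text{const}+\rho\tau^3\bigl(H(P)+o(1)\bigr)$$
uniformly in $P$ as $\tau\to0$. For small $\tau$ the error is within the margin of Theorem 3.1.

Now let $A$ be a proper subset of the anchors and $e$ a further anchor. Strict compliance gives $U(A\cup\{q\})<U(A\cup\{e\})$. By continuity,
$$U(A\cup\{q+\tau(1,1,1)\})<U(A\cup\{e\})$$
for small $\tau$. Thus a set that lacks an anchor is worse than every set containing all three, and a 1-step improves it. This proves the claim for $U$, after adjusting $c$ and $C$.

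Finally, consider a minimum in (2) that is attained at $q$ only by the index $i$. An anchor with raised coordinate $i$ gives it a larger value than $q$ does, and hence, for small $\tau$, a larger value than any point of the cube. All sets containing the anchors are therefore optimal, and mutually indifferent, under each preorder of Tchebycheff type.

It follows that a set weakly preferable to $P_0$ under the sequence contains the anchors and has $U\ge U(P_0)$. Among such sets, every strict improvement of $U$ is a strict improvement under the sequence. Both parts of the claim follow. ■

## V. Conclusion

The absence of traps guarantees that a set-based hill climber can converge, but with three objectives it gives no useful bound on the time. Subset selection alone can carry out any polynomial-space computation, on a problem whose solutions are all known and all Pareto optimal. The slow runs persist if $m^{1-\varepsilon}$ solutions may be exchanged at once, and for every regular indicator. For single exchanges, an exponentially long period of negligible progress can precede a gain of a constant fraction, so stagnation does not certify convergence.

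These are worst-case results with small constants. The constructions use coordinates with polynomially many bits. High precision is necessary for long strictly improving runs, since polynomially bounded integer coordinates allow only polynomially many hypervolume values. The paper does not determine the worst-case time of hill climbing with two objectives. Its unconditional bound also does not cover recombination of sets, for which only Theorem 2.2 applies.

## Appendix

*Proof of Lemma 3.5:* Use a reference point of height $-2$ whose first two coordinates are smaller by at least 1 than those of all sites. At the end, translate it to the origin. Each state is represented by its site $p$ displaced by a vector $\delta(p)$, with $\|\delta\|_\infty<1/4$. Frozen sites are not displaced, and terminals have $\delta_2=0$. We compute $H$ on a transversal by displacing first the terminals and then the lattice sites.

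*1) Terminals:* The boxes of two terminals intersect only inside the box of the separator of the left one. Their contributions are therefore additive.

Consider the terminal $(a'',1-a',-1)$. A lattice site with $p_1=a''$ has $p_3\ge2$. Hence the largest second coordinate among lattice sites with $p_1\ge a''$ is $-a''-1$, attained by the separator. The terminal thus contributes exactly
$$(A+B\delta_1)(1+\delta_3),\qquad B=a''-a'+2,$$
for a computable integer $A\ge B$. For a state with value $h$ and port $v_3$, put $\delta_3=\eta v_3$ and choose $\delta_1$ so that the contribution equals $A+\eta^2h$.

*2) Faces of lattice sites:* Let $p$ be nonfrozen and $\{i,j,l\}=\{1,2,3\}$. The derivative of $H$ with respect to $\delta_i(p)$ is the exposed area of the face of the box of $p$ orthogonal to objective $i$.

Only sites $q\ne p$ with $q_i\ge p_i$ can cover part of this face. For such a lattice site, the two entries of $(q_j-p_j,\ q_l-p_l)$ are congruent modulo 3 and have nonpositive sum. So either one entry is at most $-3$, or the pair is one of
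$$(-2,1),\quad(1,-2),\quad(-1,-1),\quad(-2,-2).$$
The first three pairs belong to $p+d_j$, $p+d_l$, and $p-d_i$. Even after displacement, these three sites cover every part of the face that any other lattice site covers.

Terminals matter only for $i\ne3$. If $p$ has height at least 2, whatever they cover is covered by $p+d_3$. If $p$ has height 1, its own terminal covers the face exactly as $p+d_3$ would, and whatever the other terminals cover is covered by $p-d_i$.

The exposed face is therefore a rectangle with one corner removed. Its area is
$$\begin{aligned}&\bigl(2+\delta_j(p)-\delta_j(p+d_j)\bigr)\bigl(2+\delta_l(p)-\delta_l(p+d_l)\bigr)\\&\quad-\bigl(1+\delta_j(p-d_i)-\delta_j(p+d_j)\bigr)\bigl(1+\delta_l(p-d_i)-\delta_l(p+d_l)\bigr).\end{aligned}$$

*3) Integration:* Up to $O(\|\delta\|_\infty^2)$, this area is the derivative with respect to $\delta_i(p)$ of
$$\Phi=\sum_p\Bigl(3\sum_i\delta_i(p)+2\sum_{i<j}\delta_i(p)\delta_j(p)-\sum_i\delta_i(p+d_i)\sum_{j\ne i}\delta_j(p)\Bigr),$$
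where $p$ runs over the nonfrozen lattice sites. Moving their coordinates one at a time therefore changes $H$ by $\Phi+O(m\|\delta\|_\infty^3)$.

For a state with value $h$ and ports $v$, put
$$\delta=\eta v+\eta^2\chi\,(1,1,1),\qquad9\chi=h-2\sum_{i<j}v_iv_j.$$
Since $\sum_{j\ne i}v_j=-v_i$, the two stages together give $H=H_0+\eta^2G+O(\eta^3)$. The hidden constant is polynomial in $m$ and in the magnitudes of the data. An $\eta$ with polynomially many bits thus yields part 1.

*4) Remaining claims:* Before displacement, each lattice site alone dominates the open unit cube below it. Each terminal alone dominates a volume $A\ge2$. Part 2 follows for small $\eta$, and it shows that points of different groups are incomparable.

Two states of a lattice site differ by $\eta(v-v')+O(\eta^2)$, and $v-v'$ has entries of both signs. For a terminal, $\delta_1=-(A/B)\eta v_3+O(\eta^2)$ decreases as $\delta_3$ increases. Hence $\mathcal X$ is an antichain for small $\eta$.

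For part 3, project to the first two objectives. Each nonfrozen lattice site $p$ is hidden by $p+d_3$, and so, by induction on the height, by a frozen site or a terminal. Up to first coordinate $w$, all terminals but the leftmost are hidden by its separator. Thus $S=\text{const}+B\delta_1$, where $B$ and $\delta_1$ belong to the leftmost terminal. ■
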